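# Understanding the Generalization Benefit of Every Compact Symmetry Group through Sets and Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformations help a learner because they let a few examples stand in for many. Zhu, An and Huang measured this effect by the sample covering number and proposed using it to choose transformations. We determine the worst-case value of this number for every compact group of orthogonal transformations, continuous or finite, in every dimension. The only loss is a change of resolution from $\epsilon$ to $\epsilon^{\Theta(1)}$, with absolute constants in the exponent.

The formula comes from a classification. After a standard reduction of the input space, a group can compress data substantially in only two ways: it can forget the order of a collection of blocks, or it can reduce a matrix to its spectrum. These two operations, nested recursively, account for the benefit of every group. We deduce the sample complexity of invariant Lipschitz learning for all such groups. We also show that permutation invariance is optimal among symmetries whose orbit spaces have a given dimension, and that polynomial sample complexity forces the data to consist essentially of a few point clouds and spectra.

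## 1 Introduction

Many learning problems come with symmetries. The energy of a molecule depends neither on its orientation nor on the order in which its atoms are listed. The behavior of a linear system does not depend on the basis chosen for its state. Some symmetries turn an intractable learning problem into a tractable one. Others, even very large ones, leave it exponentially hard.

Zhu, An and Huang [1] proposed judging transformations by the *sample covering number*, the number of examples needed to approximate a dataset up to transformation. They asked for a principle that would guide the search for better transformations. Behind this request is an extremal question: which transformations have small covering numbers, and how small can those numbers be?

Existing theory leaves this question open in high dimension. Dividing by the order of the group [2, 3], or replacing the input dimension by the dimension of the orbit space [5, 6], describes the limit of fine resolution. At a fixed resolution, dimension counting can be exponentially wrong. For example, orthogonal conjugation of symmetric $r\times r$ matrices has an $r$-dimensional orbit space, but its covering number is polynomial in $r$.

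**Contributions.** We answer the question for every closed subgroup $G$ of $O(d)$. We attach to $G$ a finite tree, its *shape*, built from free coordinates, spectra and unordered sets. Theorem 3.3 computes the covering number from this tree, with constants independent of $G$, $d$ and the resolution. It also shows that $G$ contains a subgroup performing exactly the operations in the tree. All the remaining transformations in $G$ are worth at most a polynomial change of resolution.

Three consequences follow.

- The same formula gives the sample complexity of invariant Lipschitz learning (Corollary 3.4).
- No group with a $q$-dimensional orbit space does substantially better than permuting $q$ coordinates (Corollary 5.1).
- Polynomial covering numbers require a bounded number of point clouds and spectra to carry almost all of the shape (Corollary 5.2).

## 2 Preliminaries

**Data transformations.** Inputs lie in the unit ball of a Euclidean space $V$, and $G\le O(V)$ is a closed subgroup. We write $G^0$ for its identity component and $K=[G^0,G^0]$ for its semisimple part. The *support* of a subgroup is the orthogonal complement of its fixed vectors. The dimension of the orbit space $V/G$ is $q$.

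**Sample cover.** For a group of isometries, the pseudometric computed in [1, Section 4] is
$$\rho_G(x,y)=\min_{g\in G}|x-gy|.$$
The sample covering number $N(\epsilon,\mathcal S,\rho_G)$ is the least size of a subset of the sample $\mathcal S$ that comes within $\epsilon$ of every example. Let $N_G(\epsilon)$ be the same quantity for the whole unit ball. Then
$$N_G(\epsilon)\le \max_{\mathcal S}N(\epsilon,\mathcal S,\rho_G)\le N_G(\epsilon/2).$$
For the first inequality, take $\mathcal S$ to be a maximal $\epsilon$-separated set.

**Principal reduction.** Let $P$ be the stabilizer of a generic vector, $\Sigma$ its fixed space, and $G_\Sigma$ the group induced on $\Sigma$ by the normalizer of $P$. Then $\Sigma$ meets every orbit, $G_\Sigma$ has trivial generic stabilizer, and $\Sigma/G_\Sigma\to V/G$ is an isometry [12, 13]. In particular, $N_G=N_{G_\Sigma}$. For instance, $k\le d$ vectors under $O(d)$ reduce to $k$ vectors under $O(k)$.

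**Conventions.** Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. If $\Lambda$ acts on $W$, then $\Lambda\wr S_n$ acts on $W^n$ by transforming the blocks independently and permuting them. The group $\Lambda\wr A_n$ uses only even permutations.

## 3 Sample Covers of Compact Groups

We first define the building blocks, then state the classification and its consequence for generalization.

### 3.1 Shapes and Their Models

For $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, let $SU_{\mathbb F}(a)$ be $SO(a)$, $SU(a)$, $Sp(a)$ respectively. Its *natural module* is $\mathbb F^a$. There are seven *quadratic modules*:

- the traceless Hermitian matrices over each $\mathbb F$, under conjugation;
- the skew-Hermitian matrices over $\mathbb R$ and $\mathbb H$, under conjugation;
- the complex symmetric and complex skew-symmetric matrices, under $A\mapsto uAu^\top$.

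All modules are regarded as real representations.

**Definition 3.1 (Spectral module).** A *spectral module* with parameters $(r,k)$ is a representation $\mathcal A\oplus\mathcal B$ of a group $S$ in one of two forms.

1. $S=SU_{\mathbb F}(a)$ and $\mathcal A$ is quadratic. Here $r=\lfloor a/2\rfloor$ for real or complex skew-symmetric matrices, and $r=a$ otherwise.
2. $S=SU_{\mathbb F}(a)\times SU_{\mathbb F}(r)$ and $\mathcal A=\mathbb F^{a\times r}$, with $r\le a\le r+k+1$.

In both forms, $\mathcal B$ is a sum of $k$ natural modules of factors of $S$. We require $\max(k,1)\le\eta r$, where $\eta$ is a small absolute constant fixed in Lemma D.1.

An element of a spectral module is thus one large matrix with a few attached vectors.

**Definition 3.2 (Shape and model).** A *shape* $T$ consists of $d_0\ge0$ free coordinates, a list of spectral items $(r,k)$, and a list of set items $(T',n)$. In a set item, $T'$ is a previously constructed nonempty shape and $n\ge5$.

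A *model* $(V_T,E)$ of $T$ is the direct product of the trivial action on $\mathbb R^{d_0}$, a spectral module for each spectral item, and an action $(V_{T'}^n,E'\wr A_n)$ for each set item, where $(V_{T'},E')$ is a model of $T'$.

Define
$$\varphi_n(z)=\sum_{i=1}^n\log\Big(1+\frac{e^z-1}{i}\Big),\qquad 
\sigma_{r,k}(L)=\varphi_r(L)+kL\min(r,ke^L).$$
When $e^z$ is an integer, $e^{\varphi_n(z)}$ counts the multisets of size $n$ over $e^z$ symbols. The *entropy* and *size* of a shape are
$$p_T(L)=d_0L+\sum_{(r,k)}\sigma_{r,k}(L)+\sum_{(T',n)}\varphi_n\big(p_{T'}(L)\big),$$
$$|T|=d_0+\sum_{(r,k)}r(1+k)+\sum_{(T',n)}n|T'|.$$
The *height* $\operatorname{ht}T$ is the depth to which set items are nested.

### 3.2 The Classification

**Theorem 3.3.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. For every $d\ge1$ and every closed $G\le O(d)$, the reduced group $G_\Sigma$ contains a subgroup $E$ such that $(\Sigma,E)$ is a model of a shape $T$, and*
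$$p_T\big(c\log\tfrac1\epsilon\big)\ \le\ \log N_G(\epsilon)\ \le\ \log N_E(\epsilon)\ \le\ p_T\big(C\log\tfrac1\epsilon\big)$$
*for all $0<\epsilon\le\epsilon_0$.*

The proof is in Appendices B–F. One shape serves all resolutions. Some slack in the exponent is necessary: the torus $U(1)^{d/2}$ contains no nontrivial model, yet it halves the exponent of the covering number.

Two difficulties drive the proof. First, the continuous factors of $G$ may overlap in arbitrary tensor products, and its finite part may permute them or act on their multiplicity spaces. Second, shapes can have unbounded height, so a constant loss at each level would be fatal. We handle the second difficulty with a quantity that bounds covering numbers from below and passes through nested sets with summable losses.

### 3.3 Generalization

Let $n_G(\epsilon)$ be the least sample size with which some algorithm learns every $G$-invariant $1$-Lipschitz function from noiseless examples, to expected absolute error $\epsilon$, under every distribution on the unit ball.

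**Corollary 3.4.** *After adjusting the absolute constants, for all $\epsilon\le\epsilon_0$,*
$$p_T\big(c\log\tfrac1\epsilon\big)\le\log n_G(\epsilon)\le p_T\big(C\log\tfrac1\epsilon\big).$$

All corollaries are proved in Appendix G.

## 4 Reading the Shape from the Group

**Setup.** A *carrier* is a closed subnormal subgroup $X$ with a closed normal subgroup $X_*$ such that $X/X_*$ is finite, nonabelian and simple, and every proper closed normal subgroup of $X$ lies in $X_*$. The quotient $X/X_*$ is its *head*.

An *exchange carrier* has head $A_n$ with $n\ge n_0$ and support of dimension at most $n^{1.1}$. Here $n_0$ is a large absolute constant.

**Step 1.** Apply the principal reduction.

**Step 2.** Each maximal exchange carrier permutes $n$ small blocks (Lemma E.2). Record a set item, and apply Steps 2–4 to one block.

**Step 3.** Consider the simple factors of $K$ that act trivially on the supports found in Step 2. Record a spectral item whenever one or two of them act on their support as a spectral module.

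**Step 4.** Record every remaining dimension as a free coordinate.

The table gives some outcomes, for large parameters and up to replacing $L$ by $\Theta(L)$.

| Transformations | Entropy |
|---|---|
| Any finite solvable group, such as flips and cyclic shifts | $dL$ |
| Relabeling the $n$ nodes of a weighted graph | $\binom n2L$ |
| Rotating and permuting $n$ points in $\mathbb R^3$ | $\varphi_n(3L)$ |
| $O(r)$ on a symmetric matrix and $k\le\eta r$ vectors | $\varphi_r(L)+kL\min(r,ke^L)$ |
| $O(r)\wr S_n$ on $n\ge r^{10}$ symmetric matrices | $\varphi_n(\varphi_r(L))$ |

## 5 Selection of Data Transformations

**The best possible benefit.** At fixed resolution, $S_q$ acting on $\mathbb R^q$ has covering number polynomial in $q$. Nothing with the same orbit-space dimension does substantially better.

**Corollary 5.1.** *The shape satisfies $c|T|\le q\le C|T|$. For $\epsilon\le\epsilon_0$ and $M=\lfloor\epsilon^{-c}\rfloor$,*
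$$\binom{q+M-1}{q}\le N_G(\epsilon)\le\epsilon^{-Cq}.$$
*In particular, a family of groups has dimension-free sample complexity at every accuracy exactly when $q$ is bounded.*

**Where polynomial complexity comes from.**

**Corollary 5.2.** *There is an absolute $\epsilon_1>0$ such that the following holds. If $q\ge2$ and $N_G(\epsilon_1)\le q^A$, then at most $3A$ items carry all but $O_A(\sqrt q)$ of $|T|$. Each is a set item with $|T'|=O_A(1)$ or a spectral item with $k=O_A(\sqrt{\log q})$.*

**Limitations.** The results concern groups of linear isometries and worst-case data. A particular dataset or a smaller model class can behave better. Label preservation must be checked separately. The constants are not optimized, and we make no running-time claim for Section 4.

## 6 Related Work

**Understandings from learning theory.** Quotient-space generalization bounds appear in [2, 3], and sample covers in [1]. Kernel analyses quantify the gain for permutation groups [4], for groups satisfying a degeneracy condition [8], and for general Lie group actions on a fixed manifold [5]. Siegel et al. [6] give covering exponents for point clouds as the resolution tends to zero. Sverdlov et al. [7] use the multiset count to bound the covering number of the cube modulo $S_n$, which is the simplest instance of our upper-bound mechanism. We know of no earlier published two-sided estimate that is uniform over compact groups and dimensions.

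**Understandings from geometry.** The closest dimension-uniform results concern the width of finite orbits [9, 10] and the diameter of quotients of the sphere by compact groups [11]. They show that an orbit space cannot be too small in these senses. Theorem 3.3 describes its entropy at every resolution below an absolute constant.

**Sources of the techniques.** The dyadic repetition in Lemma C.2 is adapted from Green's test vectors [9]. Carriers are Wielandt's one-headed subnormal subgroups [14], and Lemma E.1 transfers his results to compact groups. Producing 3-cycles by commutators goes back to Jordan and Bochert. Related links between large permutation groups and alternating groups of small support appear in [22, 23]. Comparing the dimension of a Lie group with that of its representation is classical [24]. The ten matrix spaces in Definition 3.1 are those of Cartan's classical symmetric spaces.

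## 7 Conclusion

Up to a polynomial change of accuracy, the worst-case benefit of any compact orthogonal symmetry comes from the principal reduction, spectra and nested sets. Within this setting, the search proposed in [1] has a complete answer. A different mechanism would have to use nonlinear or non-group transformations, special data, or a more restricted model class.

## A Results Used without Proof

An irreducible complex linear group is *primitive* if it permutes no nontrivial direct-sum decomposition. By Clifford's theorem, its closed normal subgroups then act isotypically. We use the following facts, some of which depend on the classification of finite simple groups.

**(F1)** A finite subgroup of $U(D)$ has an abelian normal subgroup of index at most $e^{CD^2}$ [15]. If the group is solvable, the index can be taken at most $C^D$ [16].

**(F2)** A primitive permutation group of degree $u$ that does not contain $A_u$ has order less than $50u^{\sqrt u}$ [17].

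**(F3)** For large $D$, a finite primitive subgroup of $U(D)$ whose scalars have index at least $e^{D/\log D}$ has a normal subgroup $A_n$ with $n\ge cD/\log^4D$ [9, Proposition 4.2].

**(F4)** For large $n$, the only irreducible projective representation of $A_n$ with degree in $[2,n^{1.1}]$ is the standard one, of degree $n-1$ [18, 19]. Finite simple groups (Schreier's property) and compact simple Lie groups have solvable outer automorphism groups.

**(F5)** A compact simple Lie group $K_1$ of large dimension is locally some $SU_{\mathbb F}(a)$. Its nontrivial irreducible real representations of dimension at most $(\dim K_1)^{1.1}$ are natural or quadratic. This follows from Weyl's dimension formula; see also the tables in [20]. Writing $\nu=\dim_{\mathbb R}\mathbb F$, both $K_1$ and each quadratic module have dimension $(1+o(1))\nu a^2/2$.

**(F6)** Every compact Lie group has a finite subgroup meeting every component [21]. Applying this to the stabilizer in $G$ of a pinning of $K$ gives a finite $\Gamma$ that preserves the pinning, with $G=G^0\Gamma$ and $\Gamma\cap G^0$ central in $G^0$.

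Together, (F1) and (F6) imply:

**(J)** For closed $G\le U(D)$, the product of the orders of the nonabelian composition factors of $G/G^0$ is at most $e^{CD^2}$.

## B Covering Products and Sets

**Lemma B.1.**

(a) *For $\lambda\ge1$, we have $\varphi_n(\lambda z)\ge\lambda\varphi_n(z)$ and $p_T(\lambda L)\ge\lambda p_T(L)$. Also $\varphi_n(z+s)\ge\varphi_n(z)+s$ for $s\ge0$, and $\varphi_{m+n}\le\varphi_m+\varphi_n$.*

(b) *For integers $m\ge1$, we have $\varphi_n(z)\ge m\log(e^z/m)$ if $m\le n$, and $\varphi_n(z)\ge m\log(n/m)$ if $m\le e^z-1$. If $u=\min(n,e^z)$ is large, then $\varphi_n(z)\ge u^{2/5}z\log n$.*

(c) *We have $p_T(L)\le|T|L$, and the ratio tends to $1$ as $L\to\infty$. If $e^L\ge3$ is an integer, then $p_T(L)\ge\varphi_{|T|}(L)$.*

(d) *For nonempty $T$ and $L\ge30$, we have $p_T(L)\ge2^{\operatorname{ht}T}L$ and $e^{p_T(L)}\ge(\dim V_T)^9$.*

*Proof.* (a) The summands of $\varphi_n$ are increasing and convex in $z$, vanish at $0$, and decrease in $i$. The first equals $z$.

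(b) The $i$-th summand is at least $\log(e^z/i)$, and $\varphi_n(\log(m+1))=\log\binom{n+m}{m}$. Taking $m=\lfloor\sqrt u\rfloor$ gives
$$\varphi_n(z)\ge\tfrac m2\max(z,\log n)=\frac{mz\log n}{2\log u}.$$

(c) The first sentence follows from the definitions. For the second, induct using subadditivity and two inequalities. First, $\varphi_n(\varphi_j(L))\ge\varphi_{nj}(L)$, because multisets of multisets map onto multisets. Second,
$$\varphi_{r(1+k)}(L)-\varphi_r(L)\le\min\big(rkL,\ e^L\log(1+k)\big)\le kL\min(r,ke^L).$$

(d) For $z\ge2$, we have $\varphi_3(z)\ge3z-\log6\ge2z$, which gives the first claim. For the second, use $\dim V_T\le|T|^3$, the bound $p_T(\log3)\ge\log(|T|+1)$ from (c), and (a). ∎

**Lemma B.2.** *Let $0<\delta\le c$.*

(a) *For a direct product of $t$ actions $G_i$,*
$$\log N_{\prod G_i}(\epsilon+\delta)\le\sum_i\log N_{G_i}(\epsilon)+t\log(3/\delta).$$

(b) *For $n\ge5$ and $\zeta=\log N_\Lambda(\epsilon)+4\log(1/\delta)$,*
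$$\log N_{\Lambda\wr A_n}(\epsilon+3\delta)\le\varphi_n(\zeta+\log\zeta+3).$$

*Proof.* (a) Approximate the vector of block norms within $\delta$ and each block direction within $\epsilon$.

(b) Work first with $S_n$. Replace each block direction by a center of an $\epsilon$-cover. Set radii below $\delta/\sqrt n$ to zero, and round the others down to powers of $1+\delta$. The error is at most $\epsilon+2\delta$. The nonzero blocks now have at most
$$Q\le N_\Lambda(\epsilon)\,\delta^{-3}\log n$$
types.

If $\log n\le4\zeta$, count all multisets of types. The logarithm of their number is $\varphi_n(\log(Q+1))\le\varphi_n(\zeta+\log\zeta+2)$.

Otherwise, let type $i$ have radius $r_i$ and multiplicity $n_i$. The vector $v=(\sqrt{n_i}\,r_i)_i$ lies in the unit ball of $\mathbb R^Q$. Round it down to $\tilde v$ on the grid of mesh $\delta^2/(2\sqrt Q)$. Keep $\lceil\tilde v_i^2/r_i^2\rceil$ blocks of type $i$ and set the others to zero. The squared norm removed is at most $|v|^2-|\tilde v|^2\le\delta^2$.

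There are at most $(C/\delta^2)^Q\le\exp(e^\zeta\log n)$ outcomes. Lemma B.1(b) with $m=\lceil2e^\zeta\rceil$ gives $e^\zeta\log n\le\varphi_n(\zeta+1)$.

Passing from $S_n$ to $A_n$ at most doubles either count. ∎

## C A Lower Bound That Survives Nesting

Fix $\beta\ge100$. Call $(\mu,h,R)$ *admissible* for $(V,G)$ if $\mu$ is a probability measure on $\{x:4h/\beta\le|x|^2\le R^2\}$ and
$$\int e^{-\beta\rho_G(x,y)^2}\,d\mu(x)\le e^{-h}\qquad\text{for all }y\in V.$$
The *score* $z(V,G)\ge0$ is the supremum of $h-R^2$ over admissible triples.

Lowering $h$ preserves admissibility. It suffices to test $y$ in any centered ball containing the support of $\mu$, because projecting $y$ onto that ball does not increase $\rho_G(x,y)$.

**Lemma C.1.**

(a) *$\tfrac12\log N_G(6\beta^{-1/2})-2\le z(V,G)\le\log N_G(\beta^{-1/2})$.*

(b) *The score of a direct product is at least the sum of the scores. If $G'\le G$, then $z(V,G')\ge z(V,G)\ge z(V,G')-\log[G:G']$.*

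(c) *An admissible triple in dimension $k$ with $h\ge R^2$ has $h\le Ck\log(\beta k)$.*

*Proof.* (a) Cover the ball of radius $R$ by $N=N_G(\beta^{-1/2})$ balls of $\rho_G$-radius $R/\sqrt\beta$. One has mass at least $1/N$, so $e^{-h}\ge e^{-R^2}/N$.

Conversely, take a maximal $6\beta^{-1/2}$-separated subset of the unit ball, of size $N'$. Remove a point of smallest norm. The others have norm at least $3\beta^{-1/2}$. Put $h=\log((N'-1)/2)$; the claim is trivial if $h<1$. Scale the points by $R=\sqrt{h/2}$ and take the uniform measure. Every $y$ is within $3R/\sqrt\beta$ of at most one point. The integral is therefore at most $1/(N'-1)+e^{-9h/2}\le e^{-h}$, and the score is at least $h/2$.

(b) Use product measures, and sum over cosets.

(c) Some Euclidean ball of radius $\beta^{-1/2}$ has mass at least $(1+2R\sqrt\beta)^{-k}$. Hence $h\le1+k\log(1+2\sqrt{h\beta})$. ∎

The next lemma forms unordered sets without changing $\beta$.

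**Lemma C.2.** *Let $(\mu,h,R)$ be admissible for $(W,\Lambda)$, and suppose $\zeta=h-R^2-\log\log\beta-9\ge0$. Then $(W^n,\Lambda\wr S_n)$ has an admissible triple with $h'-R'^2\ge\varphi_n(\zeta)$ and $h'\le nh$.*

*Proof.* **Step (I): the measure.** Norms in the support of $\mu$ lie between $2\sqrt{h/\beta}$ and $\sqrt h$. Condition on a shell $\tau\le|x|\le2\tau$ of mass at least $1/\log\beta$, with $\beta\tau^2\ge4h$. The integral bound now holds with $h_1=h-\log\log\beta$.

Choose $m,J\ge1$ with $m(2^J-1)\le n$. Draw independent $x_{ji}$ from the conditioned measure, for $0\le j<J$ and $1\le i\le m$. Let $x\in W^n$ contain $2^j$ copies of $2^{-j/2}x_{ji}$ for each $(j,i)$, with all other blocks zero. Then
$$mJ\tau^2\le|x|^2\le mJ\min(R^2,4\tau^2).$$

**Step (II): the integral.** We may assume $|y|^2\le4mJ\tau^2$. Put $B_j=\{l:2^{j/2}|y_l|>\tau/2\}$ and $a_j=2^{-j}|B_j|$. Summing a geometric series for each $l$ gives
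$$\sum_ja_j\le8|y|^2/\tau^2\le32mJ.$$

An optimal alignment assigns a set $I_{ji}$ of $2^j$ blocks of $y$ to the copies of $x_{ji}$. Thus
$$\rho(x,y)^2\ge\sum_{j,i}2^{-j}\sum_{l\in I_{ji}}\rho_\Lambda(x_{ji},2^{j/2}y_l)^2.$$
For $l\notin B_j$, the distance on the right is at least $\tau/2$. Jensen's inequality gives
$$e^{-\beta\rho(x,y)^2}\le\prod_{j,i}\Big(e^{-h}+2^{-j}\sum_{l\in B_j}e^{-\beta\rho_\Lambda(x_{ji},2^{j/2}y_l)^2}\Big).$$
The right side no longer depends on the alignment, and its factors are independent. By the AM–GM inequality, its expectation is at most
$$\prod_j\big((1+a_j)e^{-h_1}\big)^m\le(33m\,e^{-h_1})^{mJ}.$$
So $h'=mJ(h_1-\log(33m))$ and $R'^2=mJR^2$ are admissible, and
$$h'-R'^2=mJ\big(\zeta+9-\log(33m)\big).$$

**Step (III): the parameters.** Let $Z=e^\zeta$. If $n\le4Z$, take $m=n$ and $J=1$, and use $\varphi_n(\zeta)\le n\log(5eZ/n)$. Otherwise take $m=\lceil Z\rceil$ and $J=\lfloor\log_2(n/m)\rfloor$. Then
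$$\varphi_n(\zeta)\le m\log(2e)+m\log(n/m)\le4mJ\le h'-R'^2.\qquad∎$$

**Lemma C.3.** *Let $W=W_0\oplus W_1$ have dimension $k\le n$, and let $\Lambda\le O(W_1)$ act trivially on $W_0$. Let $U\subset W^n$ be the orthogonal complement of $\Delta=\{(w,\dots,w):w\in W_0\}$. Suppose every element of a closed group $H\le O(U)$ has the form $g\operatorname{diag}(o,\dots,o)$, with $g\in\Lambda\wr S_n$ and $o\in O(W_0)\times O(W_1)$. If $\zeta=z(W,\Lambda)-\log\log\beta-11\ge1$, then*
$$z(U,H)\ge\varphi_n(\zeta)-Ck^2\log(\beta n).$$

*Proof.* Adjoin $-I$ to $\Lambda$, losing at most $\log2$. Apply Lemma C.2 to a triple $(\mu,h,R)$ within $1$ of the supremum. By Lemma C.1(c), $R'^2\le h'\le nh\le Cnk\log(\beta k)$.

Changing the signs of the blocks of $x$ does not change its orbit. Choose them so that $|\sum_lx_l|^2\le|x|^2$. The projection $x_U$ then satisfies $|x_U|^2\ge(1-1/n)|x|^2$. Lowering $h'$ by $h$ therefore restores the norm condition.

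For $y\in U$ and $w\in\Delta$, distances under $\Lambda\wr S_n$ satisfy
$$\rho(x,y+w)^2=\rho(x_U,y)^2+|x_\Delta-w|^2.$$
Sum the integral bound over a $\beta^{-1/2}$-net of the possible values of $x_\Delta$. This gives a bound for $x_U$ and lowers $h'$ by at most $Ck\log(\beta n)$.

Finally, sum over a $1/(2\beta R'^2)$-net of the possible $o$, in operator norm. For $|y|\le R'$, replacing $o$ by a net point changes $\beta\rho^2$ by at most $1$. The net has at most $(C\beta R'^2)^{k^2}$ points. ∎

## D Continuous Transformations

### D.1 Spectral Modules and the Upper Bound

**Lemma D.1.** *For a sufficiently small absolute $\eta$, the following holds. Let $(U,S)$ be a spectral module, $H$ the normalizer of $S$ in $O(U)$, and $L=\log(1/\epsilon)\ge C$. Then*
$$\sigma_{r,k}(cL)\le\log N_H(\epsilon)\le\log N_S(\epsilon)\le\sigma_{r,k}(CL).$$

*Proof.* **Problem setup.** Let $\mathcal N$ be the sum of the natural modules of the factors of $S$. Regard $A\in\mathcal A$ as a real-linear operator on $\mathcal N$, so that $S$ acts by conjugation. Complex symmetric and skew-symmetric matrices act antilinearly. A rectangular matrix acts by its Hermitian dilation.

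The spectral theorem, the singular value decomposition, and the Takagi and Youla decompositions have the following common form. There are a splitting
$$\mathcal N=(\mathbb R^r\otimes\mathbb R^s)\oplus\mathcal N_0,\qquad s\le8,\quad\dim\mathcal N_0\le4(k+1),$$
and a fixed $J\in O(s)$ such that $S\supset SO(r)\otimes I$. Every $A$ is conjugate to some $\operatorname{diag}(\lambda)\otimes J$, up to one scalar phase in the complex cases. Every $\lambda$ with zero sum occurs. The norm on $\mathcal A$ is $s^{-1/2}\|\cdot\|_{\rm HS}$.

**Step (I): upper bound.** Put $A$ in normal form with $\lambda$ sorted. The attached vectors give a matrix $B\in\mathbb R^{r\times k'}$, with $k'=sk$, and at most $4k(k+1)$ further coordinates.

Let $r_1=\lceil(k'+1)/\epsilon^2\rceil$. Outside its first and last $r_1$ positions, $\lambda$ has entries of magnitude at most $r_1^{-1/2}$. Rotate these middle positions so that $B$ vanishes there outside $k'$ fixed rows. This can be done by a rotation $u$ with $\operatorname{rank}(u-I)\le2k'+1$. It changes $A$ by at most $2\|u-I\|_{\rm HS}\,r_1^{-1/2}\le C\epsilon$.

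It remains to cover the phase, the sorted vector $\lambda$, and a ball of dimension at most $Ck\min(r,k\epsilon^{-2})$. Sorted vectors are isometric to $\mathbb R^r/S_r$, so Lemma B.2(b) bounds their entropy by $\varphi_r(CL)$.

**Step (II): the spectrum.** Take $\lambda=(t,-t,0)/\sqrt2$ with $t\in\mathbb R^{\lfloor r/2\rfloor}$. Sorted singular values are $1$-Lipschitz in Hilbert–Schmidt norm. Orbit distances between these points therefore dominate distances between the vectors $t$ modulo signed permutations. Lemmas C.1 and C.2, applied to $(\mathbb R,\{\pm1\})$, give $\log N_S(\epsilon)\ge c\,\varphi_r(cL)$.

**Step (III): the attached vectors.** Suppose $k\ge1$. At least $b=\lceil k/2\rceil$ of the vectors range over the same natural module $\mathcal N_1$. Set the others to zero. Put
$$m=\big\lfloor\min(r/(2k),\epsilon^{-1/8})\big\rfloor,\qquad\gamma=(4m^3b)^{-1/2}.$$
Fix $A$ by giving $\lambda$ each of the values $\pm\gamma,\dots,\pm m\gamma$ exactly $b$ times, with zeros elsewhere. Let $P_j$ project onto the $j^2\gamma^2$-eigenspace of $A^\top A$. Choose isometric embeddings $\iota_j:\mathbb R^b\to\mathcal N_1\cap\operatorname{range}P_j$.

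For symmetric $b\times b$ matrices $M_j$ with eigenvalues in $[1,2]$, set
$$B=(8mb)^{-1/2}\sum_{j=1}^m\iota_jM_j^{1/2}.$$
Then $(A,B)$ lies in the unit ball, $\|B\|_{\rm op}\le b^{-1/2}$, and $B^\top P_jB=M_j/(8mb)$.

Suppose $u\in S$ moves $(A,B)$ to within $2\epsilon$ of another such point $(A,B')$. Then $\|[u,A^\top A]\|_{\rm HS}\le Cm\gamma\epsilon$. The eigenvalue gaps are at least $\gamma^2$, so $\|[u,P_j]\|_{\rm HS}\le Cm\epsilon/\gamma$. Consequently
$$\|M_j-M_j'\|_{\rm HS}\le8mb\Big(\frac{Cm\epsilon}{\gamma b}+\frac{4\epsilon}{\sqrt b}\Big)\le Cm^{7/2}\epsilon\sqrt b<\sqrt{\epsilon b}.$$

By the standard operator-norm bound for Gaussian matrices, at least half of the Hilbert–Schmidt ball of radius $c\sqrt b$ has operator norm at most $1/2$. A volume comparison gives $(c/\sqrt\epsilon)^{b(b+1)/2}$ choices of each $M_j$ that are $\sqrt{\epsilon b}$-separated. Hence $\log N_S(\epsilon)\ge cmk^2L$. Together with Step (II), this proves $\log N_S(\epsilon)\ge c\,\sigma_{r,k}(cL)$, with $c$ independent of $\eta$.

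**Step (IV): the normalizer.** The centralizer of $S$ consists of scalars on $\mathcal A$ and unitary groups over $\mathbb F$ on the multiplicity spaces of $\mathcal B$. It embeds in $O(4k+2)$. Also, $S$ has at most eight outer automorphisms. Covering the centralizer gives
$$\log N_H(\epsilon)\ge\log N_S(2\epsilon)-C(k+1)^2L.$$
By its definition and Lemma B.1(b), $\sigma_{r,k}(L)\ge c(k+1)^2L\min(1/\eta,e^L)^{2/5}$. The loss is therefore at most half the bound from Step (III), once $\eta$ is small and $L$ is large. Lemma B.1(a) moves constant factors inside $\sigma_{r,k}$. ∎

**Proposition D.2.** *Every model $E$ of $T$ satisfies $\log N_E(\epsilon)\le p_T(CL)$ when $L=\log(1/\epsilon)\ge C$.*

*Proof.* Put $\epsilon_j=(1-2^{-j-1})\epsilon$. We show that models of height at most $j$ satisfy $\log N_E(\epsilon_j)\le p_T(\alpha_jL)$, where
$$\alpha_0=C,\qquad\alpha_j=(1+C2^{-j/2})\alpha_{j-1}.$$
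The sequence $\alpha_j$ is bounded. Height zero follows from Lemmas B.2(a) and D.1.

At height $j$, split $T$ into its set items with $\operatorname{ht}T'=j-1$ and one remaining shape of smaller height. Apply both parts of Lemma B.2 with $\delta=2^{-j-3}\epsilon$. Charge the cost of the product to the set items, using $\varphi_n(z)+s\le\varphi_n(z+s)$.

With $p=p_{T'}(\alpha_{j-1}L)$, each such item costs at most $\varphi_n(p+\log p+C(L+j))$. Since $p\ge2^{j-1}L$, the argument of $\varphi_n$ is at most $(1+C2^{-j/2})p\le p_{T'}(\alpha_jL)$. ∎

### D.2 Groups without Spectral Modules

Call a connected semisimple $K\le O(F)$ *plain* if some vector has finite stabilizer and no product of one or two simple factors acts on its support as a spectral module.

**Lemma D.3.** *If $K$ is plain and $F$ has $t$ isotypic components, then $\dim K\le(1-c)\dim F+Ct$.*

*Proof.* Let the simple factor $K_i$ have support of dimension $s_i$, and put $\omega_i=\dim K_i/s_i$. The *load* of an irreducible summand $W$ is the sum of $\omega_i$ over the factors acting nontrivially on it. Then
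$$\dim K=\sum_W\operatorname{load}(W)\dim W.$$
An isotypic component whose irreducibles have dimension below $D_0$ contributes at most $D_0^2$. It therefore suffices to exclude a sequence of examples with $\dim W\to\infty$ and load at least $1-o(1)$.

**Step (I): one factor is large.** A complex constituent of $W$ is a tensor product of representations of simple factors, with dimensions $w_1\ge w_2\ge\dots\ge2$. Put $D=\prod_jw_j$. Either $\dim W=2D$, or $\dim W=D$ and all the tensor factors are self-dual. In both cases,
$$\omega_j\le\frac{\dim K_j}{\dim W}\le\frac{w_j(w_j+1)}{2D}.$$
Thus $\omega_2\le\frac12+o(1)$ and $\sum_{j\ge3}\omega_j\le D^{-1/3}\log_2D=o(1)$. It follows that $\omega_1\ge\frac12-o(1)$.

By (F5), $K_1$ is locally $SU_{\mathbb F}(a)$ with $a\to\infty$. Its support consists of $m$ quadratic and $k$ natural modules. Pass to a subsequence on which $m$ and $\mathbb F$ are constant and $k/a\to\theta$. Then
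$$1/\omega_1\to m+2\theta\le2.$$
If $m=0$, then $k\ge a-1$, since otherwise every vector is fixed by a copy of $SU_{\mathbb F}(2)$. In that case $\theta=1$.

**Step (II): the other factors.** The space $W$ is $K_1$-isotypic, and the other factors act in its commutant. If the type is quadratic, this commutant has bounded dimension, so they contribute $o(1)$ to the load. Otherwise $W$ consists of $b\le k$ natural modules, and they contribute at most
$$\frac{\dim U_{\mathbb F}(b)}{\nu ab}=\frac b{2a}+o(1).$$
Hence
$$1\le\frac1{m+2\theta}+\frac\theta2.$$
Under the constraints of Step (I), the only solutions are $(m,\theta)=(1,0)$ and $(0,1)$.

**Step (III): the two equality cases.** In the first case, $K_1$ eventually acts on its support as a spectral module of form 1.

In the second case, $\omega_1,\omega_2\to\frac12$ and $b/a\to1$. So $K_2\le U_{\mathbb F}(b)$ has dimension $(1-o(1))\dim U_{\mathbb F}(b)$ and acts isotypically. By (F5) and a comparison of dimensions, $K_2=SU_{\mathbb F}(b)$. Moreover, $s_1$ and $s_2$ are both $(1+o(1))\dim W$. The rest of their supports thus consists of $k'=o(a)$ natural modules of one factor or the other. The finite stabilizer forces $|a-b|\le k'+1$, as in Step (I). This is eventually a spectral module of form 2.

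Both cases contradict plainness. ∎

**Lemma D.4.** *Let $G'=K'Z\le O(F)$ be closed, where $K'$ is connected semisimple and $Z$ is central. Suppose $K'$ becomes plain after deleting simple factors of total dimension $b$. If $f=\dim F\ge Cb$, then $\log N_{G'}(\epsilon)\ge cf\log(1/\epsilon)$ for $\epsilon\le c$.*

*Proof.* Let $G'$ have $t$ isotypic components. Their norms are invariant, so
$$\log N_{G'}(\epsilon)\ge t\log(1/(2\epsilon)).$$
We may therefore assume that $t/f$ is smaller than any chosen absolute constant. The plain part of $K'$ has at most $t$ isotypic components, so Lemma D.3 gives $\dim K'+t\le(1-c)f$.

We next cover $G'$ in operator norm. On each isotypic component, $Z$ acts through a circle or through $\pm1$. It thus needs at most $(C/\epsilon)^t$ balls.

For a simple factor $K_i$ with support dimension $s_i$, put $\theta_i=\max(1,s_i/\dim K_i)$. Every element of $K_i$ is $\exp\xi$ for some $\xi$ in its Lie algebra with $\|\xi\|_{\rm op}\le C\theta_i^C$. There are two cases.

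- If $\dim K_i$ is large and $s_i\le(\dim K_i)^{1.1}$, then (F5) allows $\|\xi\|_{\rm op}\le4\pi$.
- Otherwise $s_i\le C\theta_i^{11}$. Conjugate into a maximal torus and expand in simple coroots. Each coroot has eigenvalues of magnitude below $s_i$, so $\|\xi\|_{\rm op}\le2\pi s_i^2$ suffices.

On an irreducible summand with $v$ tensor factors, every factor except the largest has $\theta_i\ge2^{v-2}$. Hence $\sum_i\theta_i^{-1/2}\le3$ over the factors acting on that summand. It is therefore enough to cover each $K_i$ to precision $\epsilon/(3\theta_i)$. The exponential map is $1$-Lipschitz on skew-symmetric matrices, so this takes $(C\theta_i^C/\epsilon)^{\dim K_i}$ balls. Furthermore,
$$\sum_i\dim K_i\log\theta_i\le2\sum_is_i\theta_i^{-1/2}\le6f.$$

Thus $G'$ has an $\epsilon$-net of size at most $C^f\epsilon^{-(1-c)f}$. The $\epsilon$-neighborhood of an orbit is covered by that many Euclidean balls of radius $2\epsilon$. Comparing volumes gives $N_{G'}(\epsilon)\ge C^{-f}\epsilon^{-cf}$. ∎

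## E The Component Group

**Lemma E.1.** *Let $G$ be a compact Lie group.*

(a) *Its carriers correspond bijectively to the nonabelian factors in any composition series of $G/G^0$, and these factors are their heads.*

(b) *A closed subnormal subgroup $B$ normalizes every carrier that it does not contain.*

(c) *If $B$ is closed and normal, the carriers not contained in $B$ map bijectively to the carriers of $G/B$.*

*Proof.* Fix a composition series $G=G_0\rhd\dots\rhd G_l=G^0$ and a nonabelian factor $Q=G_i/G_{i+1}$. If two closed normal subgroups of $G_i$ map onto $Q$, so does their intersection, because it contains their commutator. By the descending chain condition, there is a least such subgroup $X$.

The least closed normal subgroup of $X$ mapping onto $Q$ is normalized by $G_i$, so it equals $X$. Hence $X$ is a carrier.

Every closed subnormal $B\le G_i$ that maps onto $Q$ contains $X$. Indeed, take a chain $B=B_0\lhd B_1\lhd\dots\lhd G_i$ of closed subgroups. If $X\le B_{j+1}$, then $X\cap B_j\supset[X,B_j]$ is normal in $X$ and maps onto $Q$. So $X\le B_j$.

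Conversely, let $Y$ be a carrier. It is not contained in $G^0$, whose closed subnormal subgroups have abelian component groups. Take the largest $i$ with $Y\le G_i$. Then $Y$ maps onto $G_i/G_{i+1}$ with kernel $Y_*$. The corresponding $X$ is normal in $Y$ and not contained in $Y_*$, so $X=Y$. This proves (a).

For (b) and (c), choose the series through $BG^0$. A factor below $BG^0$ is covered by $B\cap G_i$, so its carrier lies in $B$. The carrier of a factor above $BG^0$ is normal in a group containing $B$. When $B$ is normal, these latter factors are those of the component group of $G/B$. ∎

Every nontrivial quotient of a carrier maps onto its head. In particular, a carrier has no nontrivial solvable or connected quotient.

**Lemma E.2 (Structure of exchange carriers).** *Let $X$ be an exchange carrier with head $A_n$ and support $U$. There are a space $W=W_0\oplus W_1$, of dimension $k\le2n^{0.1}$, and a closed group $\Lambda\le O(W_1)$ with the following properties.*

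(a) *There is an orthogonal decomposition $U=(\mathrm{std}_n\otimes W_0)\oplus W_1\oplus\dots\oplus W_n$, where $\mathrm{std}_n$ is the standard representation and $X$ permutes $W_1,\dots,W_n$ naturally.*

(b) *The normalizer of $X$ in $O(U)$ has the form required in Lemma C.3. Its elements that centralize $X/X_*$ preserve every $W_i$ and act on the first summand through $O(W_0)$.*

(c) *Every perfect subgroup of $\Lambda$ is realized by elements of $X$ supported on $W_1$.*

(d) *For some $n'\in\{n-2,n-1\}$ and every perfect $E'\le\Lambda$, the group $X$ contains $E'\wr A_{n'}$ acting on $U\cong W^{n'}\oplus\mathbb R^j$, where $j\le2k$.*

*Proof.* By (J), $X$ has no nontrivial representation of dimension at most $n^{1/3}$. It also has no nontrivial action on fewer than $n$ points.

**Step (I): primitive constituents.** Consider a primitive constituent of $U\otimes\mathbb C$, of dimension $s\le n^{1.1}$. In this step, replace $X$ by its image there.

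Suppose a normal subgroup of $X$ inside $X_*$ is a central product of $v\ge1$ quasisimple groups, finite or connected. It acts isotypically, so $2^v\le s$. Thus $X$ normalizes each factor. By (F4), $X$ maps onto the inner automorphism group of a factor. That group is simple, so the kernel must be $X_*$. This is impossible, since the factor lies in $X_*$.

Consequently $X^0$ is a torus, and hence scalar. The determinant is trivial on $X$, so $X$ is finite. Let $Z$ be its center. If $X_*\ne Z$, choose a minimal normal subgroup $N/Z$ of $X/Z$ inside $X_*/Z$. By the previous paragraph, $N/Z$ is abelian. Its order is then the square of the degree of an irreducible constituent of $N$. Therefore
$$|\operatorname{Aut}(N/Z)|\le(s^2)^{2\log_2s}<n!/2.$$
So $X$ centralizes $N/Z$. Being perfect, it centralizes $N$, a contradiction.

Hence $X_*$ is central. By (F4) and perfectness, the constituent is $\mathrm{std}_n$, with $X_*$ acting trivially.

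**Step (II): the blocks.** The fixed space of $X_*$ in $U$ is $\mathrm{std}_n\otimes W_0$, by (F4). Every other complex constituent is imprimitive. Choose its blocks so that $X$ permutes them primitively. By (F2), this action contains the full alternating group. So there are exactly $n$ blocks, permuted naturally. Let $W_i^{\mathbb C}$ be the sum of the $i$-th blocks of all these constituents. Its dimension is at most $n^{0.1}$.

Suppose an irreducible character $\chi$ of $X_*$ occurs in exactly $j$ of these spaces. Each space then contains at least $\binom{n-1}{j-1}$ conjugates of $\chi$. Hence $j\in\{1,n\}$.

If $j=n$, then $\chi$ has fewer than $n$ conjugates and is $X$-invariant. So $X$ acts by conjugation on the endomorphisms of the corresponding representation. This action has dimension at most $n^{0.2}$ and is trivial. Thus $X_*$ acts by scalars on the constituents containing $\chi$. As in Step (I), it acts trivially there, a contradiction.

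Therefore $j=1$. If $\chi$ occurs in $W_i^{\mathbb C}$, its orbit under the stabilizer of $i$ has fewer than $n-1$ elements and is a single point. So $\chi$ and $i$ have the same stabilizer. This describes $W_i^{\mathbb C}$ canonically as a sum of $X_*$-isotypic components. These spaces are thus orthogonal, defined over $\mathbb R$, and permuted by the normalizer. This proves (a).

**Step (III): the normalizer.** Let $\Lambda$ be the group induced on $W_1$ by its stabilizer in $X$. Identify the blocks using elements of $X$. All nonzero block entries of elements of $X$ then lie in $\Lambda$.

A normalizing element $g$ induces on $A_n$ conjugation by some $\pi\in S_n$. It acts on the first summand as $\pi\otimes o$, and sends $W_i$ to $W_{\pi(i)}$ with some entry $g_i$. Conjugating by $g$ the element that identifies $W_1$ with $W_i$ shows that $g_ig_1^{-1}\in\Lambda$. This proves (b).

**Step (IV): local elements.** Let $I\subset[n]$ have size at least $n/3$, and consider the preimage of $\operatorname{Alt}(I)$ in $X$. For $j\notin I$, the kernel of its action on $W_j$ maps onto $\operatorname{Alt}(I)$, by (J). By taking commutators, the intersection $X^I$ of these kernels does too.

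Choose two such sets meeting only in $1$, and take an element moving $1$ from each of the two subgroups. Their commutator has order three, cycles three blocks, and fixes the other blocks pointwise. Call its conjugates *pure 3-cycles*. They occur on every triple and topologically generate $X$.

Let $X_3$ be the closed subgroup generated by the elements of $X_*$ supported on at most three blocks. Pure 3-cycles centralize $X_*/X_3$, so this quotient is abelian. The subgroup $X^{[n]\setminus\{1\}}$ fixes $W_1$ pointwise and induces $A_{n-1}$ on the other blocks. This has two consequences. First, $X_*$ induces all of $\Lambda$ on $W_1$. Second, the group $\Lambda_3$ induced by the elements of $X_*$ supported on $\{1,i,j\}$ does not depend on $i,j$.

Hence $\Lambda/\Lambda_3$ is abelian. Commutators of elements supported on $\{1,2,3\}$ and $\{1,4,5\}$ realize $[\Lambda_3,\Lambda_3]$ on $W_1$ alone. This proves (c).

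Finally, choose $n'$ odd and take pure 3-cycles on the triples $\{1,2i,2i+1\}\subset[n']$. Identify the blocks through these elements. They generate $A_{n'}$ acting by block permutations. The restriction of $\mathrm{std}_n$ to this group is $\mathbb R^{n'}$ plus a trivial summand. Together with (c), this gives (d). ∎

Give a carrier $Y$ with non-alternating head the weight $w(Y)=\log|Y/Y_*|$. If its head is $A_n$ and its support has dimension $s$, put
$$w(Y)=n+n\log n\cdot\min(1,s/n^{1.05}).$$

**Lemma E.3.** *The carriers of a closed $G\le U(D)$ have total weight at most $CD$.*

*Proof.* We prove the bound $\Psi(D)=C_0(D-\sqrt D/2)$ by induction. Weights are subadditive over invariant direct sums, and $\Psi$ is superadditive. By Lemma E.1(c), we may assume that $G$ is irreducible. Since $w(Y)\le C\log|Y/Y_*|$, bounded $D$ is covered by (J).

It suffices to find a closed normal subgroup $B$ and an integer $u\ge2$ with two properties: $B$ splits the space into $u$ invariant summands of equal dimension, and the carriers outside $B$ have total weight at most $C\sqrt{uD}$. Indeed,
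$$u\Psi(D/u)+C\sqrt{uD}\le\Psi(D)$$
when $C_0$ is large. A single carrier with head $A_n$ and $n\le2D$ has weight at most $C\sqrt{nD}$, by $\min(1,x)\le\sqrt x$.

If $G$ is imprimitive, let $B$ be the kernel of a primitive action on $u$ blocks. By (F2), either the quotient has order at most $C^u$, or it has a single carrier, with head $A_u$.

If $G$ is primitive and $K\ne1$, then $K$ acts isotypically, with irreducibles of some dimension $u$. Let $B$ be its centralizer. The carriers outside $B$ come from permuting the at most $\log_2u$ simple factors of $K$. Their total weight is at most $Cu$.

In the remaining case, $G$ is primitive and finite modulo scalars. By (F3) and (F6), either the scalars have index at most $e^D$, and we are done, or $G$ has a normal subgroup $A_n$. Let $B$ be its centralizer and $u\ge n-1$ the dimension of its irreducible constituents. The only carrier outside $B$ is $A_n$. ∎

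## F Proof of Theorem 3.3

**Proposition F.1.** *There are absolute constants $\Theta,L_0$ with the following property. Let $G\le O(V)$ be closed, and suppose some vector has finite stabilizer in $K$. Then $G$ contains a model $(V,E)$ of a shape $T$ such that, for $L\ge L_0$ and $\beta=e^{\Theta L}$,*
$$z(V,G)\ge p_T\big((1+2^{-\operatorname{ht}T})L\big).$$

Applied to the principal reduction, this proposition gives the lower bound of Theorem 3.3 through Lemma C.1(a). The middle inequality follows from $E\le G_\Sigma$, and the upper bound is Proposition D.2.

*Proof.* **Summary.** We induct on $\dim V$. We split $V$ into orthogonal *atoms* and a remainder, bound the cost of everything that couples them, and add their scores. The constants are chosen in the order $\eta,\Theta,n_0,L_0$. Throughout, $C$ is independent of $\Theta$ and $n_0$.

**Step (I): the atoms.** A *set atom* is the support of a maximal exchange carrier. Let $X,X'$ be two distinct such carriers, with degrees $n\ge n'$. By Lemma E.1(b), they normalize each other, so $[X,X']\le X\cap X'\le X'_*$. By Lemma E.2(b), $X$ acts on the support of $X'$ through representations of dimension at most $2n^{0.1}$. These are trivial. Hence set atoms are orthogonal.

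A *spectral atom* is the support of a product $S$ of one or two simple factors that acts trivially on all set atoms and acts on its support as a spectral module. Let $S\ne S'$ be two such products, with parameters $(r,k)$ and $(r',k')$. A factor of $S'$ outside $S$ that acts on the support of $S$ acts through $O(4k+2)$. This forces $r'\le6\eta r$.

If $S$ and $S'$ have no common factor and their supports overlap, the reverse inequality holds too, which is impossible. If they have a common factor, then $r$ and $r'$ are within a factor of three. One of them, say $S'$, then has a second factor outside $S$ acting on the support of the common factor. This is again impossible. So all atoms are orthogonal.

Write $V=F\oplus\bigoplus_{a=1}^mU_a$, where the $U_a$ are the atoms, and put $f=\dim F$. The group $G$ permutes the atoms and preserves $F$. Put $\kappa_a=k+1$, where $k$ is the parameter from Lemma E.2 or Definition 3.1.

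**Step (II): the model.** Consider a set atom with local action $(W,\Lambda)$. By Lemma E.2(c), the semisimple part of $\Lambda$ is realized inside $K$ with support in $W_1$. So $(W,\Lambda)$ inherits the finite-stabilizer hypothesis.

Induction gives a shape $T'$ and a model $E'\le\Lambda$. Models are perfect, so Lemma E.2(d) realizes the item $(T',n')$ with at most $2k$ additional free coordinates. Add a spectral item for every spectral atom and $f$ free coordinates for $F$. This defines $T$ and $E\le G$.

**Step (III): actions on an atom from outside.** We claim the following for every atom $U_a$.

1. Consider the carriers that preserve $U_a$, act nontrivially on it, and lie in no maximal exchange carrier. The logarithms of the orders of their heads sum to at most $C\kappa_a^2$.
2. The simple factors of $K$ that act nontrivially on both $U_a$ and $F$ have total dimension at most $C\kappa_a^2$.

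By (J) and Lemma E.1(c), it suffices to show that each of these groups acts nontrivially on a common space of dimension at most $4\kappa_a$.

First let $U_a$ be the support of a maximal exchange carrier $X$, and let $Y$ be as in 1. Then $X$ and $Y$ normalize each other. We cannot have $X<Y$. Otherwise conjugation would map $Y$ onto $X/X_*$, with kernel $Y_*\supset X$, although $X$ acts nontrivially. Hence $[X,Y]\le X_*$, and $Y$ acts on $W$ by Lemma E.2(b). This action is nontrivial because $X$ normalizes $Y$ and is transitive on the blocks.

A simple factor as in 2 normalizes $X$ and is connected, so it also acts on $W$. Its $X$-conjugates all have the same nontrivial action on $F$, so they coincide. Its action on $W$ is therefore nontrivial for the same reason.

Now let $U_a$ be spectral, with group $S$. A simple factor as in 2 centralizes $S$. A carrier as in 1 acts on $S$ by inner automorphisms, and its image is a closed subnormal subgroup of $\operatorname{Inn}S$. That image is connected and hence trivial. Both kinds of group thus act through the centralizer of $S$, which embeds in $O(4k+2)$.

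**Step (IV): a subgroup of small index.** Let $\bar G$ be the image of $G$ on $F\oplus\mathbb R^m$, where it permutes the last coordinates as it permutes the atoms. Put
$$\Xi=f+\sum_a(\kappa_a^2+\log\dim U_a).$$
We first show that the nonabelian composition factors of $\bar G/\bar G^0$ have logarithmic orders summing to at most $C\Xi\log n_0$.

They correspond to carriers $Y$ of $G$ with nontrivial image. Such a carrier lies in no maximal exchange carrier. Step (III) accounts for those acting nontrivially on an atom that they preserve. Among the others, Lemma E.3 applied to $\bar G$ accounts for three kinds:

- those with non-alternating head;
- those with head $A_n$ and $n<n_0$;
- those with head $A_n$ and support of dimension at least $n^{1.05}$ in $F\oplus\mathbb R^m$.

A remaining carrier moves fewer than $n^{1.05}$ dimensions of $F$ and fewer than $2n^{1.05}$ atoms. It is not an exchange carrier, so its support in $V$ has dimension greater than $n^{1.1}$. It must therefore move an atom of dimension at least $n^{0.04}$.

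Let $\Omega_s$ be the set of atoms with $\log\dim U_a\ge s$. Lemma E.3, applied to the permutation action on $\Omega_s$, bounds the sum of the degrees $n$ of the alternating carriers that act there by $C|\Omega_s|$. Summing over the remaining carriers gives
$$\sum_Yn\log n\le25\int_0^\infty C|\Omega_s|\,ds\le C\sum_a\log\dim U_a,$$
as required.

Choose $\Gamma\le\bar G$ by (F6). It has the same nonabelian composition factors as $\bar G/\bar G^0$. Every finite group has a solvable subgroup of index at most the product of the orders of these factors. To see this, induct using a minimal normal subgroup $N$. If $N$ is abelian, lift from the quotient. Otherwise pass to the normalizer of a Sylow subgroup of $N$, which is proper and maps onto the quotient by the Frattini argument.

By (F1), $\Gamma$ therefore has an abelian subgroup of index at most $\exp(C\Xi\log n_0)$. This subgroup permutes the atoms, the nodes of the Dynkin diagram of $\bar G^0$, and the weights of its connected center on $F$. These are at most $2f+m$ objects, so the kernel $A$ of this abelian permutation action has index at most $2^{2f+m}$. Since $A$ preserves a pinning, it centralizes $\bar G^0$.

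Let $G'$ be the preimage of $\bar G^0A$. It preserves every atom, and
$$\log[G:G']\le C\Xi\log n_0\le L\,\Xi\tag{1}$$
when $L_0$ is large.

**Step (V): the scores of the pieces.** The simple factors supported in $F$ form a plain group. They inherit the finite stabilizer, and a spectral module among them would have been an atom. Apply Lemma D.4 using Step (III), and then Lemma C.1(a). For large $\Theta$ this gives
$$z(F,G')\ge3L\Big(f-C\sum_a\kappa_a^2\Big).\tag{2}$$
When the right side is nonpositive, this is just $z\ge0$.

Let $H_a$ be the normalizer in $O(U_a)$ of the group defining the atom. For a spectral atom, Lemmas D.1 and C.1(a) give $z(U_a,H_a)\ge\sigma_{r,k}(c\Theta L)$. Also $\sigma_{r,k}(L)\ge cL(\kappa_a^2+\log\dim U_a)$. So for any prescribed absolute $C_1$, a large $\Theta$ ensures
$$z(U_a,H_a)\ge\sigma_{r,k}(2L)+C_1L(\kappa_a^2+\log\dim U_a).\tag{3}$$

For a set atom, put $j=\operatorname{ht}T'$ and $L_s=(1+s2^{-j})L$. Induction and Lemma B.1(a,d) give
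$$z(W,\Lambda)\ge p_{T'}(L_1)\ge p_{T'}(L_{3/4})+L/8.$$
For large $L_0$, the term $L/8$ exceeds $\log\log\beta+11$. Lemma C.3, followed by Lemma B.1(a,b,d), now yields
$$\begin{aligned}
z(U_a,H_a)&\ge\varphi_n\big(p_{T'}(L_{3/4})\big)-C\Theta k^2L\log n\\
&\ge\varphi_n\big(p_{T'}(L_{1/2})\big)+\Big(\tfrac18u^{2/5}-C\Theta k^2\Big)L\log n,
\end{aligned}$$
where $u=\min\big(n,\exp p_{T'}(L_{1/2})\big)$.

We have $u\ge k^9$ and $u\ge\min(n_0,e^{L_0})$. For large $n_0$ and $L_0$, it follows that
$$z(U_a,H_a)\ge\varphi_{n'}\big(p_{T'}(L_{1/2})\big)+C_1L(\kappa_a^2+\log\dim U_a).\tag{4}$$

**Step (VI): summation.** The group $G'$ lies in $G'|_F\times\prod_aH_a$. By Lemma C.1(b),
$$z(V,G)\ge z(F,G')+\sum_az(U_a,H_a)-\log[G:G'].$$
Substitute (1)–(4). A sufficiently large absolute $C_1$ pays for every negative term indexed by an atom. It also pays $2L$ for each additional free coordinate from Step (II). Each coordinate of $F$ retains $2L$ as well.

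Finally, $2L$ and every $L_{1/2}$ are at least $(1+2^{-\operatorname{ht}T})L$. This proves the proposition. ∎

## G Proofs of the Corollaries

**Corollary 3.4.** Partition the ball into $N=N_G(\epsilon/4)$ cells of $\rho_G$-diameter at most $\epsilon/2$. After $n$ examples, the expected mass of the empty cells is at most $N/(en)$. Nearest-neighbor prediction in $\rho_G$ therefore has error at most $\epsilon/2+2N/(en)$.

Conversely, take the uniform distribution on $N_G(8\epsilon)$ points at pairwise distances greater than $8\epsilon$. Give them independent random labels $\pm4\epsilon$. Every such labeling extends to an invariant $1$-Lipschitz function. With at most half as many examples as points, every algorithm has expected error at least $2\epsilon$. Hence
$$\tfrac12N_G(8\epsilon)\le n_G(\epsilon)\le\lceil2N_G(\epsilon/4)/\epsilon\rceil.$$
Apply Theorem 3.3, using $p_T(L)\ge L$ and Lemma B.1(a) to absorb the extra factors. ∎

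**Corollary 5.1.** For a fixed group, $\log N_G(\epsilon)\sim q\log(1/\epsilon)$ as $\epsilon\to0$. Theorem 3.3 and Lemma B.1(c) give $c|T|\le q\le C|T|$ and the upper bound. With $L=\log(1/\epsilon)$, Lemma B.1(a,c) also gives
$$\log N_G(\epsilon)\ge\varphi_{|T|}(cL)\ge\varphi_q(c'L),$$
which is the lower bound. ∎

**Corollary 5.2.** Choose $\epsilon_1$ so that $p_T(L)\le A\log q$ for a large absolute $L$. Count each free coordinate as an item of size one. An item of size $s$ contributes at least $\log(s+1)$. So there are $O(A\log q)$ items, and at most $3A$ of them have size greater than $q^{1/3}$. The others have total size $O_A(\sqrt q)$.

A spectral item contributes at least $k^2$, so $k=O_A(\sqrt{\log q})$. In our construction every set item has $n\ge|T'|$, so a large one has $n\ge q^{1/6}$. By Lemma B.1(b,d), it contributes at least $|T'|^{2/5}\log n$. Hence $|T'|=O_A(1)$. ∎
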